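\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\ps}[2]{\langle{#1},{#2}\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\begin{document}

\title{Errors of online sparsification criteria\\ without eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online kernel machine stays tractable by storing only a few of its samples, selected with a criterion such as the approximation, distance, coherence or Babel criterion. Honeine analyzed these criteria through three errors: that of a discarded sample, that of a stored sample with respect to the other stored ones, and that of an arbitrary feature. In this paper, we bound each of the three in a few lines, using one elementary property of the residual of an orthogonal projection. No spectral estimate is needed. The general theorem on features is obtained in a stronger form, which gives the bounds on the empirical mean and on the principal axes by substitution. Several criterion-specific constants of the original preprint are false because of a missing square. We give counterexamples and prove corrected bounds, which are optimal for unit-norm kernels.
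\end{abstract}

\begin{IEEEkeywords}
Online learning, kernel methods, sparse dictionary, coherence, Babel measure, orthogonal projection.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{K}{ernel} models gain one term with every observation, so they cannot be run on a data stream without some form of selection. The usual remedy is to maintain a dictionary, whose elements are called atoms, and to test each incoming sample against it. The approximation criterion \cite{Csato02,Eng04} computes the distance from the sample to the span of the atoms. The distance \cite{Platt91}, coherence \cite{Hon07,Ric09} and Babel \cite{Tro04,Fan14} criteria are cheaper, since they need only one inner product per atom. It is then natural to ask what they guarantee about distances to the span.

For the coherence criterion with unit-norm atoms, this question was studied by Honeine, Richard and Bermudez \cite{Hon07,Ric09}. Fan \emph{et al.} \cite{Fan14} considered the atoms of a Babel dictionary. Principal axes were treated in \cite{Eng04,Hon07}, and the empirical mean in \cite{Nou12}. Honeine \cite{Hon14} brought the four criteria together, for general kernels. His main result has three parts: discarded samples are close to the span of the dictionary \cite[Theorems~1--3]{Hon14}; each atom is far from the span of the others \cite[Theorems~4--6]{Hon14}; and the error on any feature is controlled by the error on the samples \cite[Theorems~7--9]{Hon14}. The derivation goes through a variational formula for the projection, the Rayleigh--Ritz theorem, and three eigenvalue lemmas from \cite{Hon14eig}, which rest on Ger\v{s}gorin's theorem. We know of no shorter treatment.

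This paper proves the three parts directly, as summarized in Table~\ref{tab:view}. The largest saving concerns the atoms, where two inner products with the residual replace the whole spectral argument, for the three criteria at once. The original proof for features is already short. Here its two inequalities become a single identity, which also removes the separate argument for the mean.

Some statements of \cite{Hon14} cannot be proved as printed.\footnote{All numbering and all remarks refer to the arXiv text of September 2014. We make no claim about later versions.} Its equation (13) gives, as the squared norm of a projection, an expression that equals the norm. Theorems~7 and~9 of \cite{Hon14} are unaffected, and we recover them in full. We also recover the first bound of its Theorem~1, and we sharpen its Theorems~4--6 for unit-norm atoms. The other sample bounds are false in general, as are three of the four items of its Theorem~8. We prove corrected versions of all of them.

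The ingredients are classical. The trial directions in Theorem~\ref{th:discard} are those of \cite{Hon14}. Examining the largest coefficient, as in Theorem~\ref{th:atom}, is the standard device for diagonally dominant matrices, and it also underlies Ger\v{s}gorin's theorem. Ostrowski \cite{Ost52} bounded the entries of the inverse of such a matrix, and the Babel case of Theorem~\ref{th:atom} can be deduced from his bounds. Tropp \cite{Tro04} gave related estimates on projection coefficients. The identity in Theorem~\ref{th:feature} is the usual formula for a variance. Our contribution is to apply these devices to the residual itself, and to determine the right constants. No cited result is used in the proofs.

Sections~\ref{sec:setting} and~\ref{sec:criteria} fix the notation and recall the criteria. Section~\ref{sec:sample} deals with samples, Section~\ref{sec:feature} with features, and Section~\ref{sec:final} concludes. The Appendix contains only examples, on which the proofs do not depend.

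\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{p{1.4cm}p{3.5cm}p{2.5cm}}
\hline
Error on & Route in \cite{Hon14} & Route here \\ \hline
a discarded sample & variational formula; for Babel, also Rayleigh--Ritz and Ger\v{s}gorin & one trial vector (Theorem~\ref{th:discard}) \\
an atom & variational formula, Cauchy--Schwarz, Rayleigh--Ritz, Ger\v{s}gorin, three lemmas & two inner products (Theorem~\ref{th:atom}) \\
a feature & triangle and Cauchy--Schwarz inequalities & one identity (Theorem~\ref{th:feature}) \\
the mean & a second argument & substitution \\ \hline
\end{tabular}
\medskip
\caption{Overview of the results and of what their proofs require.}
\label{tab:view}
\end{table}

\section{Kernel models and residuals}\label{sec:setting}

\subsection{Samples, atoms and features}

Let $\kappa$ be a real positive definite kernel. Norms and inner products of functions are those of its reproducing kernel Hilbert space. We write $r^2=\inf_{\bx}\kappa(\bx,\bx)$ and $R^2=\sup_{\bx}\kappa(\bx,\bx)$, and take $R$ to be finite in the bounds where it appears. The kernel is unit-norm if $r=R=1$.

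The samples $\bx_1,\ldots,\bx_n$ are represented by the functions $k_t=\kappa(\bx_t,\cdot)$, so that $\|k_t\|^2=\kappa(\bx_t,\bx_t)$. A feature is a combination $\psi=\sum_{t=1}^n\alpha_tk_t$. A dictionary keeps $m$ of the $k_t$, renamed $a_1,\ldots,a_m$ in order of arrival. We set $K_{ij}=\ps{a_i}{a_j}$, and denote by $T$ the set of the $n-m$ discarded indices. The errors of interest are
\begin{align*}
 E(f)&=\operatorname{dist}^2\big(f,\operatorname{span}\{a_1,\ldots,a_m\}\big),\\
 E_i&=\operatorname{dist}^2\big(a_i,\operatorname{span}\{a_j: j\neq i\}\big).
\end{align*}

\subsection{Three properties of the residual}

The residual of $f$ with respect to a finite-dimensional subspace $V$ is the difference $h$ between $f$ and its orthogonal projection onto $V$. It has the following properties.
\begin{itemize}
\item \emph{Minimality:} $\|h\|\le\|f-v\|$ for every $v\in V$.
\item \emph{Orthogonality:} $h\perp V$, and hence $\|h\|^2=\ps{h}{f}$.
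\item \emph{Linearity:} $h$ is linear in $f$, and is zero if $f\in V$.
\end{itemize}
They yield Theorems~\ref{th:discard}, \ref{th:atom} and~\ref{th:feature}, respectively.

\section{Online sparsification criteria}\label{sec:criteria}

The first sample is kept, and atoms are never removed. In each test below, $j$ runs over the atoms present when $k_t$ arrives, and the kernel functions are taken to be nonzero.

\subsection{Approximation and distance criteria}

Given $\delta>0$, the approximation criterion keeps $k_t$ when its distance to the span of the current atoms is at least $\delta$. The distance criterion looks at one atom at a time, and keeps $k_t$ when
\begin{equation*}
 \|k_t\|^2-{\ps{k_t}{a_j}^2}/{\|a_j\|^2}\ge\delta^2\quad\text{for all }j.
\end{equation*}
A dictionary is \emph{$\delta$-distant} if
\begin{equation}\label{eq:dist}
 K_{ij}^2\le K_{jj}\,(K_{ii}-\delta^2)\quad\text{for all }i\ne j.
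\end{equation}

\subsection{Coherence criterion}

Given $\gamma\in[0,1]$, this criterion keeps $k_t$ when $|\ps{k_t}{a_j}|\le\gamma\|k_t\|\|a_j\|$ for all $j$. A dictionary is \emph{$\gamma$-coherent} if
\begin{equation}\label{eq:coh}
 K_{ij}^2\le\gamma^2K_{ii}K_{jj}\quad\text{for all }i\ne j.
\end{equation}

\subsection{Babel criterion}

Given $\gamma>0$, this criterion keeps $k_t$ when $\sum_j|\ps{k_t}{a_j}|\le\gamma$. A dictionary is \emph{$\gamma$-Babel} if
\begin{equation}\label{eq:babel}
 \sum_{j\ne i}|K_{ij}|\le\gamma\quad\text{for all }i.
\end{equation}

In \cite{Hon14}, the dictionaries are taken throughout to satisfy \eqref{eq:dist}, \eqref{eq:coh} or \eqref{eq:babel}. We state these conditions explicitly where they are used, because the online tests do not always enforce them (see the Appendix).

\section{Approximation error of a sample}\label{sec:sample}

We bound the error from above for discarded samples, and then from below for atoms.

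\subsection{Error on a discarded sample}

\begin{theorem}[Discarding error]\label{th:discard}
If $k_t$ is discarded, then $E(k_t)$ is smaller than
\begin{itemize}
\item $\delta^2$, for the approximation and distance criteria;
\item $(1-\gamma^2)\|k_t\|^2$, for the coherence criterion;
\item $\|k_t\|^2-\dfrac{\gamma^2}{m(R^2+\gamma)}$, for the Babel criterion with a $\gamma$-Babel dictionary.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The span only grows with time, which settles the approximation criterion. For any nonzero $u$ in the span, minimality with $v=\ps{k_t}{u}\,u/\|u\|^2$ gives
\begin{equation*}
 E(k_t)\le\|k_t\|^2-\ps{k_t}{u}^2/\|u\|^2 .
\end{equation*}
For the distance and coherence criteria, take for $u$ an atom at which the test failed. For the Babel criterion, take $u=\sum_j\operatorname{sign}(\ps{k_t}{a_j})\,a_j$, summed over the atoms present at time $t$. Then $\ps{k_t}{u}>\gamma$ and $\|u\|^2\le\sum_{i,j}|K_{ij}|\le m(R^2+\gamma)$.
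\end{IEEEproof}

Without \eqref{eq:babel}, the Babel test still gives $\sum_{j<i}|K_{ij}|\le\gamma$ for each $i$. The same proof then applies with $R^2+2\gamma$ in place of $R^2+\gamma$.

If the three bounds are written as $\|k_t\|^2-q$, then \cite[Theorems~1--3]{Hon14} assert $\|k_t\|^2-\sqrt q$. This follows from Theorem~\ref{th:discard} when $q\ge1$. It can fail when $q<1$, as shown in the Appendix.

\subsection{Error on an atom}

\begin{theorem}[Acceptance error]\label{th:atom}
Let $m\ge2$. Every atom satisfies $E_i\ge K_{ii}-Q_i$, where
\begin{itemize}
\item $Q_i=\dfrac{(m-1)R^2(K_{ii}-\delta^2)}{r^2-(m-2)R\sqrt{R^2-\delta^2}}$ if the dictionary is $\delta$-distant;
\item $Q_i=\dfrac{(m-1)\gamma^2R^2K_{ii}}{r^2-(m-2)\gamma R^2}$ if it is $\gamma$-coherent;
\item $Q_i=\gamma^2/r^2$ if it is $\gamma$-Babel with $\gamma<r^2$;
\end{itemize}
provided that the denominator is positive.
\end{theorem}

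\begin{IEEEproof}
Let $h=a_i+\sum_{j\ne i}c_ja_j$ be the residual of $a_i$ with respect to the span of the other atoms. Choose $l\ne i$ so that $c=|c_l|$ is largest. By orthogonality, $\ps{h}{a_i}=E_i$ and $\ps{h}{a_l}=0$. Since $K_{ll}\ge r^2$, these two equations give
\begin{align}
 E_i&\ge K_{ii}-c\sum_{j\ne i}|K_{ij}|,\label{eq:one}\\
 r^2c&\le|K_{il}|+c\sum_{j\ne i,l}|K_{jl}|.\label{eq:two}
\end{align}

In the Babel case, \eqref{eq:two} implies $r^2c\le\gamma\max(1,c)$. As $\gamma<r^2$, this forces $c<1$, and so $c\le\gamma/r^2$. Then \eqref{eq:one} gives the claim.

In the other cases, we have $|K_{ij}|\le b$ for $j\ne i$ and $|K_{jl}|\le\mu$ for $j\ne l$, with
\begin{align*}
 b&=R\sqrt{K_{ii}-\delta^2}, & \mu&=R\sqrt{R^2-\delta^2} &&\text{under \eqref{eq:dist}},\\
 b&=\gamma R\sqrt{K_{ii}}, & \mu&=\gamma R^2 &&\text{under \eqref{eq:coh}}.
\end{align*}
Thus \eqref{eq:two} gives $c\le b/(r^2-(m-2)\mu)$, and \eqref{eq:one} gives $E_i\ge K_{ii}-(m-1)\,bc\ge K_{ii}-Q_i$.
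\end{IEEEproof}

The positivity conditions are implicit in \cite[Theorems~4--6]{Hon14}. The bound asserted there is $K_{ii}-\sqrt{Q_i}$, with the larger quantity $\gamma^2/(r^2-\gamma)$ in place of $Q_i$ in the Babel case. It follows from Theorem~\ref{th:atom} whenever $K_{ii}\le1$ or $Q_i\le1$. Indeed, $p=K_{ii}-E_i$ then lies in $[0,1]$, so that $p\le\sqrt p\le\sqrt{Q_i}$. This covers all unit-norm kernels. Outside this range, the asserted bound can fail (see the Appendix).

For a unit-norm Babel dictionary, Theorem~\ref{th:atom} reads $E_i\ge1-\gamma^2$. This improves on the bound $1-\gamma/\sqrt{1-\gamma}$ of \cite{Hon14}, and on the bound $1-\gamma$ quoted there from \cite{Fan14}.

\section{Approximation error of a feature}\label{sec:feature}

We now pass from samples to their combinations. The outer inequality below is \cite[Theorem~7]{Hon14}.

\begin{theorem}[Error on any feature]\label{th:feature}
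Consider any kernel and any dictionary, and let $E(k_t)\le\epsilon^2$ for all $t\in T$. Every feature $\psi=\sum_{t=1}^n\alpha_tk_t$ satisfies
\begin{equation}\label{eq:feature}
 E(\psi)\le(n-m)\sum_{t\in T}\alpha_t^2E(k_t)\le(n-m)\|\balpha\|^2\epsilon^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $h_t$ be the residual of $k_t$ with respect to the span of the dictionary. By linearity, the residual of $\psi$ is $h=\sum_{t\in T}\alpha_th_t$. It vanishes if $n=m$. Otherwise, expanding the squares gives
\begin{equation*}
 0\le\sum_{t\in T}\Big\|\alpha_th_t-\frac{h}{n-m}\Big\|^2
 =\sum_{t\in T}\alpha_t^2E(k_t)-\frac{E(\psi)}{n-m}.
\end{equation*}
This is the first inequality, and the second is immediate.
\end{IEEEproof}

Inserting Theorem~\ref{th:discard} into \eqref{eq:feature} bounds $E(\psi)$ in terms of the threshold, for any kernel. The unit-norm case is the corrected form of \cite[Theorem~8]{Hon14}.

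\begin{theorem}\label{th:criteria}
For a unit-norm kernel, \eqref{eq:feature} holds with
\begin{itemize}
\item $\epsilon^2=\delta^2$, for the approximation and distance criteria;
\item $\epsilon^2=1-\gamma^2$, for the coherence criterion;
\item $\epsilon^2=1-\dfrac{\gamma^2}{m(1+\gamma)}$, for the Babel criterion with a $\gamma$-Babel dictionary.
\end{itemize}
\end{theorem}

These values of $\epsilon^2$ can be used in the two applications below.

\subsection{The empirical mean}

For $\alpha_t=1/n$, the sum in \eqref{eq:feature} has $n-m$ terms, each at most $\epsilon^2/n^2$. Hence
\begin{equation*}
 E(\psi)\le\Big(1-\frac mn\Big)^2\epsilon^2,
\end{equation*}
which is the sharper of the two bounds in \cite[Section~V-A]{Hon14}.

\subsection{The principal axes}

For centered data, the coefficient vector $\balpha$ of a principal axis $\psi$ with variance $\lambda>0$ is an eigenvector of the matrix $(\ps{k_s}{k_t})_{s,t\le n}$, with eigenvalue $n\lambda$. Thus $1=\|\psi\|^2=n\lambda\|\balpha\|^2$, which is the normalization used in \cite{Hon14}. Then \eqref{eq:feature} becomes
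\begin{equation*}
 E(\psi)\le\Big(1-\frac mn\Big)\frac{\epsilon^2}{\lambda},
\end{equation*}
which is \cite[Theorem~9]{Hon14}.

\section{Final remarks}\label{sec:final}

The three kinds of error correspond to three properties of a residual. Minimality controls the discarded samples, orthogonality controls the atoms, and linearity carries the bounds over to features. The proofs never invert the Gram matrix of the dictionary or locate its spectrum, and they do not assume that the atoms are linearly independent. No accuracy is lost in this way, since the unit-norm constants cannot be improved.

\appendix

All the examples use the linear kernel on a Euclidean sphere, of radius one unless stated otherwise. Any positive semidefinite matrix with unit diagonal is the Gram matrix of such samples.

\subsection*{Optimality for unit-norm kernels}

Let $\gamma,\delta\in(0,1)$. The distance criterion coincides with the coherence criterion for $\gamma^2=1-\delta^2$, so it needs no separate example.

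\emph{Theorem~\ref{th:discard}.} For the approximation and coherence criteria, take orthonormal atoms and $u=a_1$. For the Babel criterion, take $m\ge2$ atoms with pairwise inner products $\gamma/(m-1)$, and $u=\sum_ja_j$, so that $\|u\|^2=m(1+\gamma)$. Let $w$ be a unit vector orthogonal to the atoms, and set
\begin{equation*}
 k=s\,u/\|u\|+\sqrt{1-s^2}\,w,\qquad 0\le s\le1 .
\end{equation*}
Then $E(k)=1-s^2$. The three criteria discard $k$ as soon as $1-s^2<\delta^2$, $s>\gamma$ and $s\|u\|>\gamma$, respectively. Hence $E(k)$ comes arbitrarily close to each bound.

\emph{Theorems~\ref{th:feature} and~\ref{th:criteria}.} Repeat this sample $n-m$ times, with $\alpha_t=1$ on $T$ and $\alpha_t=0$ elsewhere. Then $E(\psi)=(n-m)\|\balpha\|^2E(k)$.

\emph{Theorem~\ref{th:atom}.} If $(m-1)\gamma\le1$, take all the $K_{ij}$ with $i\ne j$ equal to $-\gamma$. The residual of $a_i$ is $a_i+c\sum_{j\ne i}a_j$ with $c=\gamma/(1-(m-2)\gamma)$, and the coherence bound is attained. At $\gamma=1/(m-1)$ this gives $E_i=0$, so no positive bound holds for larger $\gamma$. The Babel bound is attained by $a_1$ when $K_{12}=\gamma$ and all other pairs of atoms are orthogonal.

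\subsection*{Counterexamples to the printed constants}

Take the atom $(1,0)$ followed by the sample $(3/5,4/5)$, with $\delta^2=3/4$ and $\gamma=1/2$. The distance, coherence and Babel criteria all discard the sample, whose error is $16/25=0.64$. The upper bounds asserted in \cite[Theorems~1--3]{Hon14} are $1/2$, $1/2$ and $1-1/\sqrt6<0.6$. With $\balpha=(0,1)$, the same data contradict the corresponding three items of \cite[Theorem~8]{Hon14}.

On the circle of radius $5$, the atoms $(5,0)$ and $(3,4)$ form a dictionary that is $4$-distant, $\frac35$-coherent and $15$-Babel. Here $E_1=E_2=16$. The lower bounds asserted in \cite[Theorems~4--6]{Hon14} are $22$, $22$ and $25-15/\sqrt{10}>20$.

\subsection*{Online tests and dictionary conditions}

The coherence test always enforces \eqref{eq:coh}. The distance test enforces \eqref{eq:dist} for $j<i$, and therefore for all pairs when $r=R$. For any bounded kernel, it enforces \eqref{eq:coh} with $\gamma^2=1-\delta^2/R^2$, so the coherence case of Theorem~\ref{th:atom} remains available.

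The Babel test does not enforce \eqref{eq:babel}. With $\gamma=1/2$, it keeps $(\frac12,\frac12,\frac12,\frac12)$ and then each of the four coordinate vectors of $\mathbb R^4$, which gives $E_1=0$. Condition \eqref{eq:babel} therefore cannot be replaced by the online test, either in Theorem~\ref{th:atom} or in \cite[Theorem~6]{Hon14}.

\begin{thebibliography}{99}

\bibitem{Csato02}
L.~Csat\'o and M.~Opper, ``Sparse on-line Gaussian processes,'' \emph{Neural Computation}, vol.~14, pp.~641--668, 2002.

\bibitem{Eng04}
Y.~Engel, S.~Mannor, and R.~Meir, ``The kernel recursive least-squares algorithm,'' \emph{IEEE Trans. Signal Processing}, vol.~52, pp.~2275--2285, 2004.

\bibitem{Platt91}
J.~Platt, ``A resource-allocating network for function interpolation,'' \emph{Neural Computation}, vol.~3, pp.~213--225, 1991.

\bibitem{Hon07}
P.~Honeine, C.~Richard, and J.~C.~M. Bermudez, ``On-line nonlinear sparse approximation of functions,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2007.

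\bibitem{Ric09}
C.~Richard, J.~C.~M. Bermudez, and P.~Honeine, ``Online prediction of time series data with kernels,'' \emph{IEEE Trans. Signal Processing}, vol.~57, pp.~1058--1067, 2009.

\bibitem{Tro04}
J.~A. Tropp, ``Greed is good: algorithmic results for sparse approximation,'' \emph{IEEE Trans. Information Theory}, vol.~50, pp.~2231--2242, 2004.

\bibitem{Fan14}
H.~Fan, Q.~Song, and S.~B. Shrestha, ``Online learning with kernel regularized least mean square algorithms,'' \emph{Knowledge-Based Systems}, vol.~59, pp.~21--32, 2014.

\bibitem{Nou12}
Z.~Noumir, P.~Honeine, and C.~Richard, ``One-class machines based on the coherence criterion,'' in \emph{Proc. IEEE Statistical Signal Processing Workshop}, 2012.

\bibitem{Hon14}
P.~Honeine, ``Approximation errors of online sparsification criteria,'' arXiv:1409.6046, Sept. 2014.

\bibitem{Hon14eig}
P.~Honeine, ``Analyzing sparse dictionaries for online learning with kernels,'' arXiv:1409.6045, Sept. 2014.

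\bibitem{Ost52}
A.~M. Ostrowski, ``Note on bounds for determinants with dominant principal diagonal,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, pp.~26--30, 1952.

\end{thebibliography}

\end{document}
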